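\documentclass[preprint,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Effects of a Fluctuating Time Deficit in Priority Queuing Theory:
the Attainable Power Law Regimes under Mean Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fraction of users who have not yet carried out a low-priority task, such as a
browser update, often decays as $1/t^{\alpha}$. Saichev and Sornette modeled the waiting
time as a first-passage time of a Wiener process whose drift is a ``time deficit''
$\beta$. They proposed that fluctuations of $\beta$ around zero, across individuals or
in time, raise $\alpha$ from $1/2$ to $1$. We determine how far fluctuations in time can
change the decay. We let $\beta(t)$ be any stationary process, independent of the Wiener
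noise, with a prescribed nondegenerate one-time distribution of mean zero. If this
distribution has upper and lower tail exponents $p,r>1$, the attainable positive
exponents of the survival probability are exactly those with
$\alpha\le\min\{p/(2p-2),\,r/(r-1)\}$. If it is symmetric or has finite variance, we
characterize the monotone doubling functions tending to zero that are survival
probabilities up to constant factors. Finite variance rules out the $1/t$ law. For a
Gaussian one-time distribution of standard deviation $\beta_0$, the limit on the decay is
$1/(\beta_0\sqrt{2\pi t\ln t})$, with an optimal constant. The lower bounds make no
assumption on the correlations of $\beta(t)$, and the matching examples are mixing.
\end{abstract}

\maketitle

\section{Introduction}

People often answer a request after a delay whose distribution has a power law tail.
This has been observed for e-mail \cite{Barabasi}, for letters, web browsing and library
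visits \cite{Vazquez}, and for browser updates \cite{Maillart}. In the last case, the
fraction $Q(t)$ of users who have not acted by time $t$ has been fitted by $1/t^{\alpha}$,
with reported exponents that include $0.3$, $0.5$ and $0.9$.

Priority queues explain the value $\alpha=1/2$ as the first-passage exponent of a random
walk \cite{GL}. Other exponents arise when tasks come in heavy-tailed batches
\cite{Masuda} or when priorities change with time \cite{Jo}. Saichev and Sornette
\cite{SS} obtained other exponents from the variability of the time deficit $\beta$, the
excess of incoming work over the capacity to deal with it. They argued that people hold
$\beta$ at zero only on average, which is their mean balance condition $\av{\beta}=0$.
Averaging the solution for constant $\beta$ over a centered Gaussian distribution, they
found the waiting time density
\begin{equation}\label{claim}
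q(t)\sim 1/t^{2}~,
\end{equation}
that is, $\alpha=1$. They attributed this law to fluctuations in time as well as to
differences between individuals. Ref.~\cite{Maillart} likewise takes $\beta(t)$ to be
mean-reverting and then averages the solution for constant $\beta$. In both calculations,
however, $\beta$ is frozen while the task waits. Here we let it move, and ask which
survival distributions are compatible with a given distribution of $\beta$.

This is a persistence problem for a process with stationary increments. For self-similar
processes, one expects $\alpha$ to equal one minus the Hurst exponent \cite{Krug}, as
Molchan proved for fractional Brownian motion \cite{Molchan}. Lyu and Sivakoff \cite{LS}
related survival to the mean running extremum, and obtained a $t^{-1/2}$ law for the
survival probability integrated over the starting level when a Markov chain drives the
increments. Mallein and Mi{\l}o\'s \cite{MM} studied a Wiener process above a quenched
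random wall. The closest result is due to Aurzada, Guillotin-Plantard and P\`ene
\cite{AGP} (Theorem~4 and Remark~6 of the arXiv version). It concerns centered stationary
increments in discrete time. It needs a growth condition on the mean extremum and, for
unbounded increments, a further moment or association hypothesis. For diffusive growth and
increments with tail exponent $p$, it gives $\alpha\le 1/2+1/p$. We use the independent
noise of the queue in place of these hypotheses, and obtain $\alpha\le 1/2+1/(2p-2)$,
which is stronger for every $p>2$. We also find a second constraint, set by the opposite
tail, and show by construction that no other constraint on $\alpha$ exists.

We proceed as follows. Throughout, $\beta(t)$ is stationary, has mean zero, is not
identically zero and is independent of the noise. Section~\ref{lower} defines the model
and derives two lower bounds on $Q(t)$ (Theorems~\ref{thup} and \ref{thdown}). They imply
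that (\ref{claim}) cannot hold at large times for any ergodic deficit of finite variance.
Section~\ref{construction} builds deficits with a prescribed one-time distribution and a
prescribed survival distribution (Theorem~\ref{thcon}). This yields the classification in
Theorem~\ref{thclass}. In particular, if the upper and lower tails of $\beta$ have
exponents $p,r>1$, an exponent $\alpha>0$ is attainable if and only if
\begin{equation}\label{range}
\alpha\le\min\left\{\frac{p}{2(p-1)}~,~\frac{r}{r-1}\right\}~.
\end{equation}
Section~\ref{amplitude} finds the optimal amplitude when the one-time distribution is
Gaussian or bounded above (Theorem~\ref{thamp}). Section~\ref{conclusion} discusses the
scope of these results.

\section{Model and lower bounds}\label{lower}

\subsection{Formulation in terms of a Wiener process with a stationary drift}

We adopt the Wiener approximation of Ref.~\cite{SS}, in dimensionless units. The target
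task is issued at $t=0$, when the backlog of more urgent work is $\gamma>0$. It is
performed at the first time $\T$ at which the backlog $\gamma+V(t)$ vanishes, where
\begin{equation}\label{model}
V(t)=W(t)+\int_0^t\beta(s)\,ds
\end{equation}
and $W$ is a standard Wiener process. (In Ref.~\cite{SS} the drift is called $\delta$, and
$\beta$ denotes $\gamma\delta/2$. The constant factor plays no role here.) Thus
\begin{equation}
Q(t)=\Pr\{\T>t\}=\Pr\{D(t)<\gamma\}~,\qquad D(t)=-\min_{0\le s\le t}V(s)~.
\end{equation}
We write $Q(t;\gamma)$ when the backlog needs to be displayed.

Let $\psi$ be a probability distribution with mean zero that is not concentrated at zero.
A \emph{deficit with law $\psi$} is a jointly measurable, strictly stationary process
$\beta(t)$, $t\in\mathbb{R}$, which is independent of $W$ and has one-time distribution
$\psi$. This includes a population with frozen deficits, a single individual whose
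deficit fluctuates, and any combination of the two. ``Mixing'' is meant in the sense of
ergodic theory. We write $x_\pm=\max(\pm x,0)$, and $F\asymp G$ if $F/G$ stays between two
positive constants in the limit considered. The constants $c,C>0$ may change from line to
line, but never depend on time or on the level indices used below.

The distribution $\psi$ enters through the two functions
\begin{equation}\label{Psi}
\Psi_\pm(u)=\inf_{b\ge0}\left[\,bu+\av{(\pm\beta-b)_+}\,\right]~,\qquad u\ge0~.
\end{equation}
They measure how much overload, or spare capacity, can be packed into a fraction $u$ of the
time. They are concave and nondecreasing, with $\Psi_\pm(0)=0$ and
$\Psi_\pm(1)=\av{|\beta|}/2>0$. For any event $E$ and $0\le s\le1$, we therefore have
\begin{equation}\label{Psiprop}
\av{\beta_\pm\one_E}\le\Psi_\pm(\Pr E)~,\qquad
\Psi_\pm(su)\ge s\Psi_\pm(u)~,\qquad \Psi_\pm(s)\ge cs~.
\end{equation}
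Taking $E=\{\pm\beta>b\}$ inverts (\ref{Psi}):
\begin{equation}\label{dual}
\av{(\pm\beta-b)_+}=\max_{0\le u\le1}\left[\Psi_\pm(u)-bu\right]~,\qquad b\ge0~.
\end{equation}
As $u\to0$, a tail $\Pr\{\beta>x\}\asymp x^{-p}$ gives $\Psi_+(u)\asymp u^{1-1/p}$. A
finite moment $\av{\beta_+^p}$, $p>1$, gives $\Psi_+(u)=o(u^{1-1/p})$, as one sees by
taking for $b$ a small multiple of $u^{-1/p}$. The same statements relate $\Psi_-$ to the
lower tail.

\subsection{Relation between the survival distribution and the mean depth of the minimum}

As in Refs.~\cite{AGP,LS}, we compare $Q(t)$ with the growth of $m(t)=\av{D(t)}$. For
$b>0$, set
\begin{equation}
k(b)=\frac{b}{1-e^{-2b\gamma}}\le b+\frac1{2\gamma}~,\qquad
\varphi(x)=\frac{1-e^{-2b(\gamma-x)_+}}{1-e^{-2b\gamma}}~,\qquad
\chi(x)=x-\int_0^x\varphi(y)\,dy~.
\end{equation}
On $x\ge0$ we have $0\le\varphi\le1$, $\chi'(0)=0$ and
$b\varphi-\varphi'/2=k(b)\one_{\{x<\gamma\}}$, where we put $\varphi'(\gamma)=0$.

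Fix $t$ and run time backward. Given the path of $\beta$, the process
\[
R(s)=V(t-s)-\min_{[t-s,t]}V~,\qquad 0\le s\le t~,
\]
is a Wiener process with drift $-\beta(t-s)$, reflected at zero, and $R(t)=D(t)$. We apply
It\^o's formula to $\chi(R)$, which is allowed because $\chi$ is $C^1$ and piecewise
$C^2$. The reflection contributes nothing, since $\chi'(0)=0$. By stationarity, the pair
$(\beta(t-s),R(s))$ has the law of $(\beta(0),D(s))$. Using $\av{\beta}=0$, we get
\[
\av{\chi(D(t))}=\int_0^t\av{\beta(0)\varphi(D(s))-\tfrac12\varphi'(D(s))}ds~.
\]
The function $x-\chi(x)$ is nondecreasing, takes values in $[0,\gamma]$ and is constant
for $x\ge\gamma$. Hence, for $0\le t_1<t_2$,
\begin{equation}\label{flux}
m(t_2)-m(t_1)=\int_{t_1}^{t_2}\Big[k(b)Q(s)+\av{(\beta(0)-b)\varphi(D(s))}\Big]ds+\Delta~,
\qquad 0\le\Delta\le\gamma Q(t_1)~.
\end{equation}

\subsection{Derivation of the bound set by the upper tail of $\beta$}

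We now show that no deficit can stop $m(t)$ from growing on any time scale. Let $M$ and
$M'$ be the minima of $V$ over $[0,t]$ and $[2t,3t]$. Then $D(3t)-D(t)\ge(M-M')_+$.
Stationarity and mean balance give $\av{M}=\av{M'}$. We can therefore write
\[
M-M'=X-[W(2t)-W(t)]~,
\]
where $X$ has mean zero. Moreover, $X$ depends only on $\beta$ and on the increments of
$W$ inside $[0,t]$ and $[2t,3t]$, so it is independent of $W(2t)-W(t)$. Jensen's
inequality in $X$ gives the first of the two bounds
\begin{equation}\label{growth}
m(3t)-m(t)\ge\sqrt{\frac{t}{2\pi}}~,\qquad m(t)\ge\sqrt{\frac{2t}{\pi}}~.
\end{equation}
The second is Jensen's inequality in $\beta$ for fixed $W$, a classical way of comparing
a modulated queue with its average \cite{Rolski}.

Take $t_1=t$ and $t_2=3t$ in (\ref{flux}). The integrand is at most
$k(b)Q(t)+\av{(\beta-b)_+}$. Dividing by $2t$ and optimizing over $b$ proves the
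following.

\begin{theorem}\label{thup}
For every deficit with law $\psi$ and every $t>0$,
\begin{equation}\label{floor}
\Psi_+\big(Q(t)\big)+\left(\frac1{2\gamma}+\frac{\gamma}{2t}\right)Q(t)
\ge\frac1{\sqrt{8\pi t}}~.
\end{equation}
In particular, $\Psi_+(Q(t))\ge c/\sqrt t$ for $t\ge1$, where $c>0$ depends only on
$\psi$ and $\gamma$.
\end{theorem}

The argument has a counterpart without the Wiener approximation. Let
$V(n)=\sum_{i\le n}(\beta_i+\xi_i)$, where the $\xi_i$ are centered and i.i.d., and the
$\beta_i$ form an independent centered stationary sequence. Define $\Psi_+$ from the law
of $V(1)$. Stationarity gives the identity (compare Ref.~\cite{LS})
\[
m(n)-m(n-1)=\Big\langle\big(\min_{1\le i\le n}V(i)\big)_+\Big\rangle~,
\]
whose right side is at most $\Psi_+(Q(n))$ by (\ref{Psiprop}). The comparison of $M$ and
$M'$ then yields $2n\,\Psi_+(Q(n))\ge\av{(\xi_1+\dots+\xi_n)_+}$ for every $n$.

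\subsection{Derivation of the bound set by the lower tail of $\beta$}

We first need a recurrence property, in the spirit of Kesten's lemma \cite{Kesten}.

\begin{lemma}\label{rec}
If $t^{-1}\int_0^t\beta(s)\,ds\to0$ almost surely, then $\inf_{t\ge0}V(t)=-\infty$ almost
surely.
\end{lemma}

Indeed, the event $E$ that the infimum is finite is invariant under time shifts. On $E$,
let $I_n=\inf_{t\ge n}V(t)$. The sequence $\one_E(I_{n+1}-I_n)$ is stationary and
nonnegative. Its averages are at most $\one_E(V(n)-I_0)/n\to0$, so it vanishes by the
ergodic theorem. On $E$ we thus have $V(n)=G_n-G_0$, where $G_n=\one_E(V(n)-I_n)$ is
stationary, finite and nonnegative. Since $W$ is independent of $\beta$,
\[
\Pr E\le2\Pr\{G_0>x\}+\Pr\{|V(n)|\le x\}\le2\Pr\{G_0>x\}+\frac{2x}{\sqrt{2\pi n}}~.
\]
Letting $n\to\infty$ and then $x\to\infty$ proves the lemma.

Suppose now that $\int_0^\infty\Psi_-(Q(t))\,dt<\infty$. Extend $W$ to negative times, and
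let $Z(s)=V(-s)$ and $R(s)=Z(s)-\min_{[0,s]}Z$ for $s\ge0$. The process $Z$ has the form
(\ref{model}), with noise $\tilde W(s)=W(-s)$ and drift $-\beta(-s)$. As before,
$(\beta(-s),R(s))$ has the law of $(\beta(0),D(s))$. By (\ref{Psiprop}), the integral
\begin{equation}\label{finite}
\int_0^\infty\big(1+\beta_-(-s)\big)\one_{\{R(s)<\gamma\}}\,ds
\end{equation}
has a finite mean. It is therefore finite almost surely, and the martingale
$\int_0^s\one_{\{R<\gamma\}}d\tilde W$ converges.

If $R$ climbs from $0$ to $\gamma$ during $[s_1,s_2]$, staying strictly between these
levels in the interior, then
\[
\gamma=Z(s_2)-Z(s_1)\le\int_{s_1}^{s_2}\one_{\{R<\gamma\}}
\left[d\tilde W(s)+\beta_-(-s)\,ds\right]~.
\]
Both integrals converge at infinity, so this is impossible for large $s_1$. Every zero of
$R$ is followed by such a climb, because (\ref{finite}) is finite. Hence $R$ has a last
zero, and $Z$ is bounded below almost surely. By the ergodic theorem, $Z(s)/s$ has a limit
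with mean zero. This limit is nonnegative, so it vanishes. Lemma~\ref{rec}, applied to
$Z$, now gives a contradiction. We have proved the second bound.

\begin{theorem}\label{thdown}
For every deficit with law $\psi$,
\begin{equation}\label{floor2}
\int_0^\infty\Psi_-\big(Q(t)\big)\,dt=\infty~.
\end{equation}
\end{theorem}

These results already settle the status of (\ref{claim}). If $\psi$ has finite variance,
then $\Psi_+(u)=o(\sqrt u)$, and Theorem~\ref{thup} gives
\begin{equation}
t\,Q(t)\to\infty~.
\end{equation}
For frozen deficits, this is compatible with (\ref{claim}), because $Q(t)$ tends to the
positive plateau found in Ref.~\cite{SS}. For an ergodic deficit, Lemma~\ref{rec} removes
the plateau, and a density $O(t^{-2})$ would imply $Q(t)=O(1/t)$. For ergodic fluctuations
of finite variance, (\ref{claim}) can thus be at most an intermediate regime.

\section{Fluctuations of the time deficit leading to a prescribed survival distribution}
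\label{construction}

\subsection{Qualitative description and definition of the example}

We call $f:[1,\infty)\to(0,\infty)$ a \emph{profile} if it is nonincreasing, tends to zero
and satisfies the doubling condition $f(4t)\ge\lambda f(t)$ for some $\lambda>0$. We
consider a profile such that
\begin{equation}\label{cond}
\Psi_+\big(f(t)\big)\ge\frac{c}{\sqrt t}~,\qquad
\Psi_-\big(f(t)\big)\ge\frac ct~,\qquad t\ge1~,
\end{equation}
and construct a deficit with law $\psi$ for which $Q\asymp f$. By (\ref{Psiprop}), we may
assume that $f(1)=1$. We may also take $\lambda\le1/2$.

The example is made of \emph{dips}, in which the backlog is first drained and then
refilled. On each time scale $L$, a dip of depth at least a large multiple of $\sqrt L$
occurs in every window of length $L$. These dips act as a square-root boundary, which
raises the first-passage exponent, as Breiman showed \cite{Breiman}. A task then has a
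fair chance of waiting for a long time only if it is issued near the bottom of a deep dip
or while that dip is being refilled. The faster the refilling, the rarer this is, and the
speed is limited by the upper tail of $\psi$. The lower tail limits the speed at which the
bottom can be approached.

For $j\ge0$, put $f_j=f(4^j)$ and $g_j=\min_{0\le i\le j}2^{i-j}f_i$. Then $g_0=1$ and
$g_{j+1}=\min(g_j/2,f_{j+1})$. With (\ref{Psiprop}) and (\ref{cond}), this gives
\begin{equation}\label{g}
g_j\le f_j~,\qquad \lambda g_j\le g_{j+1}\le g_j/2~,\qquad
\Psi_+(g_j)\ge c\,2^{-j}~,\qquad \Psi_-(g_j)\ge c\,4^{-j}~.
\end{equation}
Let $K=3/2+2\ln(2/\lambda)$, and define
\begin{equation}
w_j=4^jg_j~,\qquad a_j=4^j(g_j+f_j-f_{j+1})~,\qquad
d_j=K(2^j+a_j)~,\qquad h_j=\sum_{i=1}^jd_i~.
\end{equation}
Note that
\begin{equation}\label{sums}
f_J\le\sum_{j\ge J}4^{-j}a_j\le3f_J~,\qquad \sum_{j}4^{-j}h_j<\infty~.
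\end{equation}
Let $\ell$ be the piecewise linear function on $[0,\infty)$ that interpolates the values
$\ell(2^n-1)=n$, $n\ge0$. It satisfies $\ell'(x)\le2/(1+x)$ and
$\int_0^\infty e^{-\ell(x)}dx<4$.

A dip of level $j\ge1$ with its bottom at time $0$ has depth $P_j(s)$ at time $s$. On the
draining side,
\begin{equation}
P_j(-u)=\big(h_j-u-\ell(u/w_j)\big)_+~,\qquad u\ge0~.
\end{equation}
On the refilling side $s>0$, $P_j$ decreases linearly from $h_j$ to $h_{j-1}$ in time
$a_j$, then to $h_{j-2}$ in time $a_{j-1}$, and so on until it reaches $h_0=0$, where it
stays. The support of $P_j$ lies in $[-h_j,h_j]$.

The bottoms of the dips of level $j$ form a stationary renewal process $\G_j$ with gaps
uniform on $[4^j/2,4^j]$, and hence with intensity $\nu_j=\frac43\,4^{-j}$. The $\G_j$ are
independent of each other and of $W$. We set
\begin{equation}\label{H}
H(t)=\max_{j}\,\max_{x\in\G_j}P_j(t-x)~,\qquad \beta^*(t)=-H'(t)~,
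\end{equation}
with the right derivative at corners. By (\ref{sums}), only finitely many dips meet any
bounded interval, so $\beta^*$ is a stationary step process. It is mixing, because
stationary renewal processes with a gap density are mixing \cite{DVJ}, and mixing passes
to independent products and to factors. We will see in subsection~\ref{law} that $\beta^*$
is integrable. Its mean is then zero by the ergodic theorem, since $[H(0)-H(t)]/t\to0$ in
probability.

For this deficit, the task is still pending at time $t$ exactly when
\begin{equation}\label{survive}
W(s)>H(s)-H(0)-\gamma\qquad\text{for all }0\le s\le t~.
\end{equation}
Let $Q^*(t)$ be the probability of (\ref{survive}). When $H(0)>0$, we call \emph{active} a
dip that attains the maximum in (\ref{H}) at time $0$. Let $F_i$ be the event that an
active dip is refilling and that $h_{i-1}<H(0)\le h_i$. Each dip of level $j\ge i$ spends
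a time $a_i$ in this stage, so
\begin{equation}\label{Fi}
\Pr F_i\le a_i\sum_{j\ge i}\nu_j\le2\cdot4^{-i}a_i~.
\end{equation}

\subsection{Derivation of the survival distribution $Q^*(t)$}

Fix any $\gamma>0$, and define $J$ by $4^J\le t<4^{J+1}$.

We begin with the upper bound. Condition on $H$, and suppose that $H(0)\le h_i$ with
$n=J-i>0$. For $i<j\le J$, choose $s_j\in\G_j\cap[0,4^j]$. Condition (\ref{survive})
forces $W(s_j)>K2^j-\gamma$ for each of these $j$, and therefore
$S=\sum_j2^{-j}W(s_j)>Kn-\gamma$. The variable $S$ is centered Gaussian, with variance at
most $\sum_{j,j'}2^{-|j-j'|}\le3n$. Markov's inequality for $e^S$ and the choice of $K$
give
\begin{equation}\label{kill}
\Pr\{\T>t\,|\,H\}\le e^{\gamma}(\lambda/2)^{2(J-i)_+}\qquad\text{if }H(0)\le h_i~,
\end{equation}
a bound that is trivial for $i\ge J$. It covers the case $H(0)=0$ and, together with
(\ref{Fi}), the case of a refilling active dip.

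In the remaining case, an active dip of some level $i$ has its bottom at a time $u>0$. If
$u>t$, then (\ref{survive}) forces $W(t)>t-\gamma$, which has probability at most
$e^{\gamma-t/2}$. If $u\le t$, it forces $W(u)>u+\ell(u/w_i)-\gamma$. By Markov's
inequality for $e^{2W(u)}$, this has probability at most $e^{2\gamma-2\ell(u/w_i)}$. Take
the geometric mean of this bound and (\ref{kill}), and sum over $u\in\G_i$. Level $i$ then
contributes at most
\[
C\nu_i(\lambda/2)^{(J-i)_+}\int_0^\infty e^{-\ell(u/w_i)}du
\le C\,4^{-i}a_i(\lambda/2)^{(J-i)_+}~,
\]
since $w_i\le a_i$. Adding all cases, we find
\begin{equation}\label{Qup}
Q^*(t)\le C\Big[e^{-t/2}+\lambda^J+\sum_{i\ge1}4^{-i}a_i(\lambda/2)^{(J-i)_+}\Big]
\le Cf_J~.
\end{equation}
The last step uses $f_J\ge\lambda^J$, the bound
$4^{-i}a_i\le2f_i\le2\lambda^{i-J}f_J$ for $i<J$, and (\ref{sums}) for $i\ge J$.

We turn to the lower bound. For $j\ge J+2$, let $E_j$ be the event that $\G_j$ has a point
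in $[-a_j/2,0]$ and that no $\G_i$ with $i>j$ has a point in $[-h_i,t+h_i]$. These events
are disjoint. We have $t<4^j/4$. By (\ref{sums}), if $t$ is large, we also have
$h_j\le4^j/8$ and $\sum_{i>j}\nu_i(t+2h_i)\le1/2$ for all these $j$. Hence
$\Pr E_j\ge\nu_ja_j/4$.

On $E_j$, exactly one dip of level $j$ meets $[0,t]$, and no dip of higher level does.
Dips of lower level have depth at most $h_{j-1}$, while $H(0)\ge h_{j-1}+d_j/2$. Since
$d_j/a_j\ge1$ and $d_j/2\ge\sqrt t$, it follows that
\[
H(0)-H(s)\ge\min(s,\sqrt t\,)~,\qquad 0\le s\le t~.
\]
Thus (\ref{survive}) holds if $W(s)>-\gamma-s$ on $[0,t]$ and $W(s)>-\sqrt t$ on $[0,t]$.
These two events have probabilities at least $1-e^{-2\gamma}$ and $1/2$. Both are
increasing in $W$, so they are positively correlated by the FKG inequality
\cite{Barbato}. By (\ref{sums}),
$Q^*(t)\ge c\sum_{j\ge J+2}4^{-j}a_j\ge cf_{J+2}$. With (\ref{Qup}) and the doubling
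condition, we conclude that
\begin{equation}\label{Qstar}
Q^*(t;\gamma)\asymp f(t)\qquad\text{for every }\gamma>0~.
\end{equation}

\subsection{Comparison of the distribution of $\beta^*$ with $\psi$}\label{law}

Let $\Psi^*_\pm$ be the functions (\ref{Psi}) for $\beta^*$. Almost surely, $\beta^*(0)$
is zero if $H(0)=0$, and is minus the slope of an active dip otherwise.

Positive values occur only on the events $F_i$, where
$\beta^*(0)=K+K2^i/a_i\le2K2^{-i}/g_i$. This last bound is nondecreasing in $i$ and is at
least $K$. Choosing $b=2K2^{-j}/g_j$ in (\ref{Psi}), and using (\ref{Fi}) and (\ref{g}),
we get
\[
\Psi_+^*(g_j)\le2K2^{-j}+\sum_{i>j}2\cdot4^{-i}K2^i=4K2^{-j}\le C\Psi_+(g_j)~.
\]

Negative values occur only when an active dip, of level $i$ say, has its bottom at some
$u>0$. Then $-\beta^*(0)\le1+2/(w_i+u)$. Let $\bar w_j=\min_{0\le i\le j}w_i\le1$ and
choose $b=1+2/\bar w_j$. Only the levels $i>j$ can exceed $b$, and for them
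$w_i\ge\lambda^{i-j}\bar w_j$. Hence
\[
\av{(-\beta^*-b)_+}\le\sum_{i>j}\nu_i\int_0^\infty
\Big(\frac2{w_i+u}-\frac2{\bar w_j}\Big)_+du
\le2\ln(1/\lambda)\sum_{i>j}(i-j)\nu_i\le C4^{-j}~.
\]
Since $4^{-j}=g_j/w_j$, this gives $\Psi_-^*(g_j)\le Cg_j/\bar w_j$. On the other hand, if
$\bar w_j=w_i$ with $i\le j$, then (\ref{Psiprop}) and (\ref{g}) give
$\Psi_-(g_j)\ge(g_j/g_i)\Psi_-(g_i)\ge cg_j/\bar w_j$.

We have shown that $\beta^*$ is integrable and that $\Psi_\pm^*(g_j)\le C\Psi_\pm(g_j)$
for all $j\ge0$. The $g_j$ decrease from $1$ to $0$ with ratios at least $\lambda$. There
is therefore an $\varepsilon>0$ such that $\varepsilon\Psi^*_\pm\le\Psi_\pm$ on $[0,1]$.

We now replace $\beta^*(t)$ by $\varepsilon\beta^*(\varepsilon^2t)$ and keep the same
name. By Brownian scaling, the survival distribution becomes
$Q^*(\varepsilon^2t;\varepsilon\gamma)$, so (\ref{Qstar}) remains true. By (\ref{dual}),
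the rescaled process satisfies
\begin{equation}\label{convex}
\av{(\pm\beta^*-b)_+}\le\int(\pm x-b)_+\,\psi(dx)\qquad\text{for all }b\ge0~.
\end{equation}

\subsection{Exact matching of the distribution $\psi$ by fast oscillations}

The variability that $\beta^*$ lacks can be added at frequencies too high for the queue
to notice.

\begin{lemma}\label{fit}
Let $\beta^*$ be a mixing stationary step process with mean zero, not identically zero,
that satisfies (\ref{convex}). For every $\eta>0$, there is a mixing stationary process
$\beta$, determined by the path of $\beta^*$, whose one-time distribution is $\psi$ and
for which $|\int_0^t(\beta-\beta^*)\,ds|\le\eta$ for all $t$.
\end{lemma}

To prove this, note that (\ref{convex}) and the equality of the means say that $\psi$
dominates the law of $\beta^*(0)$ in the convex order. By Strassen's theorem
\cite{Strassen}, there is then a measurable family of distributions $\psi_v$ such that
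$\psi_v$ has mean $v$ and $\av{\psi_{\beta^*(0)}}=\psi$.

By ergodicity, the maximal intervals on which $\beta^*$ is constant are bounded. Consider
one with value $v$ and length $L$. Divide it into the least number $n\ge1$ of equal cells
for which $(L/n)\int|x-v|\,\psi_v(dx)\le\eta/2$. At the relative position $y\in(0,1)$ in
each cell, let $\beta$ be the $y$-quantile of $\psi_v$, and put $\beta=0$ at the endpoints.
This rule commutes with time shifts, so $\beta$ is stationary and mixing. The integral of
$\beta-\beta^*$ vanishes over a complete cell, and is at most $\eta/2$ in absolute value
over part of a cell. Finally, by stationarity, the relative position of the origin in its
cell is uniform and independent of $\beta^*(0)$. Hence $\beta(0)$ has law $\psi$, which
proves the lemma.

The new deficit satisfies
\begin{equation}\label{sandwich}
Q^*(t;\gamma-\eta)\le Q(t;\gamma)\le Q^*(t;\gamma+\eta)~,\qquad \eta<\gamma~.
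\end{equation}
Taking $\eta=\gamma/2$ and using (\ref{Qstar}) completes the construction.

\begin{theorem}\label{thcon}
Fix $\gamma>0$. For every profile $f$ that satisfies (\ref{cond}), there is a mixing
deficit with law $\psi$ such that $Q(t)\asymp f(t)$.
\end{theorem}

\subsection{The attainable regimes}

Call a profile \emph{attainable} if $Q\asymp f$ for some deficit with law $\psi$. By
Theorems~\ref{thup} and \ref{thdown} and by (\ref{Psiprop}), an attainable profile
satisfies the first condition in (\ref{cond}), and $\int^\infty\Psi_-(f(t))\,dt=\infty$.

If $\psi$ has finite variance, then $\Psi_+(u)^2\le Cu\le C\Psi_-(u)$ on $[0,1]$. If
$\psi$ is symmetric, then $\Psi_+^2\le C\Psi_+=C\Psi_-$. In both cases, the first
condition in (\ref{cond}) implies the second.

For power tails, we have $\Psi_+(u)\asymp u^{1-1/p}$ and $\Psi_-(u)\asymp u^{1-1/r}$. For
$f=t^{-\alpha}$, the necessary conditions and the sufficient conditions then both reduce
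to (\ref{range}). For a tail lighter than every power, the corresponding function lies
between $cu$ and $C_\epsilon u^{1-\epsilon}$ for every $\epsilon>0$, which leads to the
limiting form of (\ref{range}). This proves our main result.

\begin{theorem}\label{thclass}
Fix $\gamma>0$ and a nondegenerate distribution $\psi$ with mean zero.

(i) If $\psi$ is symmetric or has finite variance, a profile $f$ is attainable if and only
if $\liminf_{t\to\infty}\sqrt t\,\Psi_+(f(t))>0$.

(ii) If $\Pr\{\beta>x\}\asymp x^{-p}$ and $\Pr\{\beta<-x\}\asymp x^{-r}$ with $p,r>1$, the
profile $t^{-\alpha}$, $\alpha>0$, is attainable if and only if (\ref{range}) holds. The
same is true when either tail is lighter than every power, with the corresponding entry of
(\ref{range}) replaced by its limit, $1/2$ or $1$.

In both cases, every attainable profile is attained by a mixing deficit.
\end{theorem}

The exponent $\alpha=1$ thus requires infinite variance. The value $\alpha=2/3$, quoted in
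Ref.~\cite{SS} for Firefox~2, would require an infinite fourth moment if it were an
asymptotic exponent under mean balance. Note also that in all our examples the family
$V(t)-W(t)$ is tight. They all have the same finite-dimensional scaling limit, the Wiener
process, although their exponents fill the whole range (\ref{range}).

\section{Optimal amplitude for Gaussian and bounded distributions of the time deficit}
\label{amplitude}

We now consider two cases. In the first, $\psi$ is the centered Gaussian distribution with
standard deviation $\beta_0$ used in Ref.~\cite{SS}, and we set
$b(t)=\beta_0\sqrt{\ln t}$. In the second, the support of $\psi$ has a finite upper
endpoint $b_*$, and we set $b(t)=b_*$. We show that the infimum of
\begin{equation}\label{A}
\mathcal{A}=\limsup_{t\to\infty}\,k(b(t))\sqrt{2\pi t}\;Q(t)
\end{equation}
over all deficits with law $\psi$ equals $1$.

\subsection{Derivation of the lower bound on the amplitude}

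In both cases, $\av{(\beta-b(t))_+}=o(t^{-1/2})$. Take $t_1=0$, $t_2=t$ and $b=b(t)$ in
(\ref{flux}). The second bound in (\ref{growth}) gives
\[
k(b(t))\int_0^tQ(s)\,ds\ge(1-o(1))\sqrt{2t/\pi}~.
\]
Since $k(b(t))$ is slowly varying, the left side is at most
$(\mathcal{A}+o(1))\sqrt{2t/\pi}$. Hence $\mathcal{A}\ge1$.

\subsection{A hierarchy of shallow dips approaching the bound}

Fix $0<\kappa\le1/4$, and $\sigma>0$ such that $\Pr\{\beta<-\sigma\}>0$. We use (\ref{H})
again, with the same $\G_j$, but only with levels $j\ge j_0$. The dips are now triangles
of depth $\kappa2^j$, drained at speed $\sigma$ and refilled at speed
$b_j=(1-\kappa)b(4^j)$. They are again locally finite, so $\beta^*$ is a mixing step
process.

The dips of level at least $j$ drain, and refill, a mean amount of work at most
$\sum_{i\ge j}\nu_i2^i\le3\cdot2^{-j}$ per unit time. In particular, $\beta^*$ is
integrable and has mean zero. Moreover, (\ref{convex}) holds as soon as
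\[
3\cdot2^{-j_0}\le\av{(-\beta-\sigma)_+}\qquad\text{and}\qquad
3\cdot2^{-j}\le\av{(\beta-b_j)_+}\quad\text{for all }j\ge j_0~.
\]
(For a given $b$, use the first $j\ge j_0$ with $b_j>b$. If there is none, then
$\beta^*\le b$.) The quantity $\av{(\beta-b_j)_+}$ equals $2^{-(1-\kappa)^2j+o(j)}$ in the
Gaussian case and is a positive constant in the bounded case. Both conditions therefore
hold for large $j_0$.

For large $t$, let $t_1=(1-\sqrt\kappa)t$, $4^J\le t_1<4^{J+1}$ and
$I=\lceil(1-\kappa)J\rceil$. Dips of level at most $J$ contribute at most $\kappa2^J$ to
$\max_{[0,t]}H-H(0)$. The others contribute at most the total work they drain during
$[0,t]$. Hence
\[
m(t)\le\sqrt{2t/\pi}+\kappa2^J+\kappa t\sum_{j>J}\nu_j2^j\le\sqrt{2t/\pi}+5\kappa\sqrt t~,
\]
while $m(t_1)\ge\sqrt{2t_1/\pi}$ by (\ref{growth}). We apply (\ref{flux}) to $\beta^*$ on
$[t_1,t]$, with $b=b_I$. Since $\beta^*\ge-\sigma$, we obtain
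\begin{equation}\label{ampup}
k(b_I)\,Q^*(t)\le\frac{1+14\sqrt\kappa}{\sqrt{2\pi t}}
+(b_I+\sigma)\Pr\{\beta^*(0)<b_I,\ \T>t_1\}~.
\end{equation}
We show in subsection~\ref{slow} that, for every $\gamma>0$, there is a $c>0$ such that
\begin{equation}\label{error}
\Pr\{\beta^*(0)<b_I,\ \T>t_1\}=O(t^{-1/2-c})~.
\end{equation}
The last term of (\ref{ampup}) is then $o(t^{-1/2})$.

We have $\liminf b_I/b(t)\ge(1-\kappa)^{3/2}$, and $k(sb)\ge sk(b)$ for $0<s\le1$. Also,
replacing $\gamma$ by $(1+\kappa)\gamma$ divides $k$ by at most $1+\kappa$.
Lemma~\ref{fit} with $\eta=\kappa\gamma$ and (\ref{sandwich}) therefore give a mixing
deficit with law $\psi$ for which
\[
\mathcal{A}\le(1+\kappa)(1-\kappa)^{-3/2}(1+14\sqrt\kappa)~.
\]
Letting $\kappa\to0$, we arrive at the following.

\begin{theorem}\label{thamp}
Fix $\gamma>0$. If $\psi$ is centered Gaussian with standard deviation $\beta_0>0$, then
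\[
\inf\ \limsup_{t\to\infty}\ \sqrt{t\ln t}\;Q(t)=\frac1{\beta_0\sqrt{2\pi}}~.
\]
If $\psi$ has mean zero and its support has upper endpoint $0<b_*<\infty$, then
\[
\inf\ \limsup_{t\to\infty}\ \sqrt t\;Q(t)=\frac{1-e^{-2b_*\gamma}}{b_*\sqrt{2\pi}}~.
\]
The infima run over all deficits with law $\psi$, and are unchanged if only mixing
deficits are allowed.
\end{theorem}

As $b_*\to0$, the second value tends to $\gamma\sqrt{2/\pi}$, the amplitude of the exactly
balanced queue. The first value does not depend on the backlog at all.

\subsection{Derivation of the estimate for tasks issued outside a fast refilling}
\label{slow}

It remains to prove (\ref{error}). Constants may now depend on $\kappa$ and $j_0$. If
$\beta^*(0)<b_I$, there are three possibilities: an active dip of level above $I$ is
draining, an active dip has level at most $I$, or $H(0)=0$.

In the first case, let $u>0$ be the bottom of the dip. Survival requires
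$W(s)>\sigma s-\gamma$ at $s=\min(u,t_1)$, which has probability at most
$e^{\sigma\gamma-\sigma^2s/2}$. Summing over the dips, this case contributes at most
$C\sum_{j>I}\nu_j+Ce^{-\sigma^2t_1/2}=O(t^{-3/4})$.

For the other two cases, condition on $H$ and suppose that $H(0)\le2^i$, with
$j_0\le i\le I$. Let $x=2^i+\gamma$, and choose $s_j\in\G_j\cap[4^j,2\cdot4^j]$ for
$i\le j<J$. Survival requires $x+W>0$ on $[0,4^J]$ and $x+W(s_j)>\kappa2^j$ for all these
$j$. Let $B$ be a three-dimensional Wiener process with $|B(0)|=x$. The law of $x+W$ on
paths that stay positive up to time $s$ has density $x/|B(s)|$ with respect to the law of
$|B|$ \cite{RY}. Since $\av{|B(s)|^{-2}}\le1/s$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{bessel}
\Pr\{\T>t_1\,|\,H\}\le x\,2^{-J}\,
\Pr\{|B(s_j)|>\kappa2^j\text{ for }i\le j<J\}^{1/2}~.
\end{equation}

Let $N_j=[B(s_j)-B(0)]/\sqrt{s_j}$. We have $x\le\kappa2^{j-1}$ once $j-i$ exceeds a
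constant. For such $j$, the event in (\ref{bessel}) forces $N_j$ into the set
$U=\{|y|>\kappa/3\}$, whose standard Gaussian measure is some $\mu<1$. The $N_j$ are
standard Gaussian vectors and form a Markov chain, with successive correlations
$\rho_j=\sqrt{s_j/s_{j+1}}\le2^{-1/2}$. Its transition operators $T_j$ are
Ornstein--Uhlenbeck operators. In Gaussian $L^2$, they are self-adjoint and nonnegative,
with norm $\rho_j$ on functions of mean zero. For $\phi$ supported in $U$, it follows that
\[
\av{\phi\,T_j\phi}\le\rho_j\av{\phi^2}+(1-\rho_j)\av{\phi}^2
\le\big[1-(1-2^{-1/2})(1-\mu)\big]\av{\phi^2}~.
\]
The operators $\one_UT_j\one_U$ thus have norms bounded away from $1$, and the probability
on the right of (\ref{bessel}) decays exponentially in $J-i$. Therefore
$\Pr\{\T>t_1\,|\,H\}\le C2^{-(1+c)(J-i)}$.

A dip of level $i$ covers the origin with probability at most $C2^{-i}$, and the case
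$H(0)=0$ can be included in the term $i=j_0$. The last two cases contribute at most
\[
C\sum_{i\le I}2^{-i}\,2^{-(1+c)(J-i)}\le C\,2^{-J}\,2^{-c(J-I)}
=O\big(t^{-1/2-c\kappa/2}\big)~.
\]
This proves (\ref{error}) and completes the proof of Theorem~\ref{thamp}.

\section{Concluding remarks}\label{conclusion}

For the frozen deficits of Ref.~\cite{SS}, the exponent is set by the shape of $\psi$ near
zero. For stationary deficits in mean balance, the attainable exponents are set by the far
tails of $\psi$. Procrastination can only postpone the task beyond $\T$, so our lower
bounds also hold under any procrastination rule.

The results do not cover deficits that react to the noise, or distributions with a
negative mean, such as the one-sided distributions also studied in Ref.~\cite{SS}. The
examples are built within the Wiener approximation, and they are designed to reach the
bounds rather than to describe actual behavior. In particular, only their one-time
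distribution is required to be Gaussian in Theorem~\ref{thamp}. Finally, for asymmetric
distributions of infinite variance and general profiles, a gap remains between the
necessary condition (\ref{floor2}) and the second condition in (\ref{cond}).

\end{document}
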